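# How much memory a stopping time needs to make policy iteration polynomial on deterministic Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy iteration with an improvement step that looks ahead until a stopping time, for discount factors β close to 1. We construct a deterministic Markov decision process with N states on which it needs $2^{\Omega(N)}$ iterations for all stopping times that stop with probability at least ε after each transition. Here ε > 0 is arbitrary and the stopping time may be chosen anew in every iteration, provided 1 − β is small enough in terms of ε and N.

We then determine, up to a factor log N, how much memory a stopping time fixed in advance needs to make the algorithm polynomial on deterministic problems. With m memory states the worst case is $2^{\Omega(N/m)}$ iterations. With N memory states, O(M log N) iterations suffice for every β, where M is the number of state-action pairs.

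**1. Introduction and notations.** We consider a finite Markov decision process (MDP) and ask whether a stopping time can make Howard's policy iteration algorithm (PIA) [5] fast when the discount factor tends to 1.

Wessels [14] used stopping times to generate successive approximation methods, and van Nunen [8] treated randomized ones. Van der Wal [12, 13] put them into the improvement step of the PIA. He showed that every finite transition memoryless stopping time gives algorithms that find n-discount optimal policies in the sense of Miller and Veinott [7], the Gauss-Seidel PIA being the main example. He did not estimate the number of iterations. Lookahead of fixed or geometrically distributed length was later studied by Efroni, Dalal, Scherrer and Mannor [1]. For a fixed lookahead their bounds grow without limit as β ↑ 1.

Without lookahead the PIA is exponential, as Fearnley [2] and Hollanders, Delvenne and Jungers [4] showed, building on Friedmann's work on games [3]. Zhong and Ye [15] recently proved this for deterministic MDPs. On deterministic MDPs the simplex method is strongly polynomial (Post and Ye [9]), and so are certain rules that restrict simultaneous switches [16].

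In a stochastic MDP one can blunt a lookahead by slowing down all transitions. In a deterministic MDP a long lookahead can traverse every cycle many times, so this is where one would expect it to help. We show that length alone does not help, but that memory does.

- One deterministic MDP is exponentially hard, as β ↑ 1, for all stopping times whose stopping probability per step is bounded away from 0 (theorem 3.1). The case without lookahead is the exponential bound of [15], which our proof does not use.
- Every proper stopping time with m memory states, fixed before the MDP, needs $2^{\Omega(N/m)}$ iterations on some deterministic MDP (theorem 4.1). On an arbitrarily small stochastic perturbation of our example, all algorithms of [13] of order n ≥ 0 are exponential, even if their stopping times are chosen adaptively (theorem 4.3).
- One stopping time with N memory states solves every deterministic MDP in O(M log N) iterations (theorem 5.1).

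Let S be the state space, with N states, and let M be the number of state-action pairs. Action a in state i yields the reward r(i,a) and leads to j with probability $p_{ij}^a$. The β-discounted value of a stationary policy f is $v_f$, and the optimal value is $v^*$. We write

$$\gamma_f(i,a)=r(i,a)+\beta\sum_j p_{ij}^a v_f(j)-v_f(i).$$

In a *deterministic* MDP the actions are the edges of a directed graph. The end point of an edge is its *head*.

A *stopping time* is generated by signals $Y_0,Y_1,\dots$ from a finite set that contains the symbol "stop". The signal $Y_0\ne$ stop is fixed. The signal $Y_{k+1}$ is drawn after the transition $(X_k,X_{k+1})$, with a law that may depend on all states and signals so far, and τ is the first k with $Y_k=$ stop. Strategies may use past states and signals. We use three properties.

- τ is *ε-interruptible* if each of these laws gives "stop" probability at least ε.
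- τ has *memory m* if there are m signals besides "stop" and the law of $Y_{k+1}$ depends only on $(Y_k,X_k,X_{k+1})$.
- A stopping time with memory m is *proper* if it is almost surely finite from every initial signal and state, however the successive states are chosen on the basis of the past. This says that it is finite in every MDP on S.

The transition memoryless stopping times of [13] stop at the first transition in a set $T\subset S^2$. They have memory 1, and so does a geometric lookahead. A lookahead of fixed length m has memory m.

For the current policy f, let $J_f(i,a)$ be the supremum of

$$\mathbb E_i\Big[\sum_{k<\tau}\beta^k r(X_k,A_k)+\beta^\tau v_f(X_\tau)\Big] \tag{1.1}$$

over the strategies with first action a. A policy g is *greedy* if g(i) maximizes $J_f(i,\cdot)$ for all i. It is *nearly greedy* if it comes within 1/4 of the maximum for all i. The PIA replaces f by a greedy g, keeps f(i) where possible, and ends when g = f. Thus, as in [1], only the first action of the lookahead is retained.

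Suppose τ has finite memory. Then (1.1) is maximized by one of the finitely many strategies that depend only on the current signal and state. For these, (1.1) has a Laurent expansion in 1 − β. The *limit PIA of order n* maximizes lexicographically the coefficients of $(1-\beta)^{-1},\dots,(1-\beta)^n$, where n = ∞ is allowed. For transition memoryless τ this is algorithm (4.15) of [13].

**Lemma 1.1.**

i) Expression (1.1) equals $v_f(i)+\mathbb E_i\sum_{k<\tau}\beta^k\gamma_f(X_k,A_k)$.

ii) A step of the limit PIA of order n ≥ 0 is nearly greedy for all β sufficiently close to 1. For n = ∞ it is greedy for all such β.

*Proof.* Part i) follows by telescoping. For ii), subtract (1.1) for the selected strategy from (1.1) for one of its finitely many competitors. The difference has limit superior at most 0 as β ↑ 1. For n = ∞ it is eventually nonpositive. □

Section 2 describes the example and section 3 analyses the improvement step on it. Section 4 treats stopping times with little memory, and section 5 gives the upper bound.

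**2. A deterministic MDP that counts.** In this section we build an MDP whose cycles represent the states of a counter with delayed carries.

Fix D ≥ 2 and put $Q=D2^D$. Positions $j\in\{0,\dots,D-1\}$ are read cyclically, so position −1 is position D − 1. Square brackets denote indicators. For $b,b'\in\{0,1,2\}$ define

$$F_0(b,b')=(b \bmod 2)+1,\qquad F_j(b,b')=(b\bmod 2)+[b'=2]\quad(j\ge1).$$

The counter is given by

$$d_j(0)=0,\qquad d_j(t+1)=F_j\big(d_j(t),d_{j-1}(t)\big).$$

One step increases $\sum_j2^jd_j$ by 1 unless $d_{D-1}=2$, and in that case the sum is at least $2^D$. By induction,

$$\sum_j2^jd_j(t)=t\quad(t\le 2^D),\qquad d_{D-1}(t)\ne2\quad(t<2^D). \tag{2.1}$$

The MDP $\mathcal M_D$ has three *layers*, numbered modulo 3. For each layer, position j and *label* $(b,b')\in\{0,1,2\}^2$ there are four states: one *track state*, and one *probe* for each *guess* $u\in\{0,1,2\}$. The *digit* of these four states is $F_j(b,b')$. Outside the layers there are three states $z_0,z_1,z_2$, also numbered modulo 3. So N = 108D + 3.

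A state of layer ℓ with position j and label (b,b′) has the following edges.

- *Forward edges*, with reward $D2^jF_j(b,b')$, lead to track states of layer ℓ at position j − 1. From a track state they lead to those whose label begins with b′. From a probe with guess u they lead to those with digit u.
- *Load edges*, with reward $-j-D2^{j+1}[b=2]$, lead to the probes of layer ℓ − 1 at position j that have digit b and guess b′.

There are two further kinds of edges.

- *Entry edges* lead from $z_\ell$ to the track states of layer ℓ at position 0. The reward is −D times the digit of the head.
- *Escape edges*, with reward −7Q, lead from every state to each of $z_0,z_1,z_2$ other than itself.

Every state has at most 21 edges, and there are no loops or parallel edges. All rewards are integers. Except on escape edges they lie in [−2Q, Q].

For t ≥ 1 a state at position j is *t-active* if it lies in layer t and has the label $(d_j(t-1),d_{j-1}(t-1))$. Its digit is then $d_j(t)$. The t-active track states form a cycle $C_t$ of forward edges. By (2.1) its mean reward is t, for $t\le2^D$.

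Let f be a policy containing $C_t$. A state is *high* if f leads from it to $C_t$, and *low* otherwise. We call f a *t-policy* if

a) every other cycle of f has mean reward at most t − 1;

b) every high state of layer t uses a forward edge with head on $C_t$;

c) the high states of layer t + 1 are exactly the (t+1)-active states, and they use load edges;

d) $z_t$ uses the entry edge with head on $C_t$, while $z_{t+1}$, $z_{t+2}$ and all states of layer t + 2 are low.

A 1-policy exists. Take $C_1$ and the entry edge from $z_1$ to it. At each position j, send the 1-active probe with guess $d_{j-1}(1)$ forward to $C_1$, and let the 2-active states use their load edge to that probe. Let $z_0$ escape to $z_2$, and let all remaining states escape to $z_0$.

For a t-policy f, define relative values h on the high states by

$$t+h(x)=r(x,y)+h(y)\quad\text{for each edge }(x,y)\text{ of }f,$$

with h = 0 in the state $x_0$ of $C_t$ at position D − 1. An edge e of the MDP is *high* if its head y is high, and then we put w(e) = r(e) + h(y). Let O consist of $z_t$ and the high states of layer t.

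**Lemma 2.1.** Let f be a t-policy, $1\le t<2^D$.

i) Every state has a high edge, and $|h|\le4Q$. High escape edges have $w\le-7Q$, and all other high edges have $w\ge-6Q$.

ii) Every high edge from $z_t$ or from a state of layer t ends in O. Every high edge e from $x\in O$ has $w(e)\le t+h(x)$.

iii) Let x be (t+1)-active. A high forward edge e from x ends on $C_{t+1}$ and has $w(e)=t+h(x)+1$. Every other high edge e from x ends in O and has $w(e)\le t+h(x)$.

*Proof.* Let $h_j$ be the value of h on $C_t$ at position j. Then

$$h_j=D2^jd_j(t)-t+h_{j-1}. \tag{2.2}$$

Summing, and using (2.1), gives $|h_j|\le Dt\le Q$. By b), a high state of layer t with position j and digit u has

$$h=D2^ju-t+h_{j-1}. \tag{2.3}$$

This equals $h_j$ when $u=d_j(t)$. Also $h(z_t)=-2t$.

The load edges of a (t+1)-active state x at position j all end in probes with digit $d_j(t)$. So its high load edges all have the same w, and by c)

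$$h(x)=\varphi_j-t+h_j,\qquad \varphi_j=-j-D2^{j+1}k_j,\qquad k_j=[d_j(t)=2]. \tag{2.4}$$

i) The state $z_t$ has a high entry edge, and every other state can escape to $z_t$. The bounds follow from (2.3), (2.4) and $h(z_t)=-2t$. A high state x uses under f a non-escape edge with $w=t+h(x)$. So escape edges satisfy the inequalities in ii) and iii).

ii) Load edges from layer t end in layer t + 2, which is low. With d) this gives the first assertion. For the second we treat the three kinds of state in O.

By b), a high track state of layer t at position j has a label ending in $d_{j-1}(t-1)$. The head of a high forward edge from it therefore has the label $(d_{j-1}(t-1),d_{j-2}(t-1))$. So this edge is the edge of f.

The forward edges of a probe have equal rewards, and their heads have equal digits. By (2.3) the high ones have equal w, and one of them is the edge of f.

All high entry edges of $z_t$ have $w=-t=t+h(z_t)$.

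iii) By c) a high forward edge ends on $C_{t+1}$, and the load edges were treated above. For the forward edge, (2.2) and (2.4) give

$$w(e)-t-h(x)=D2^j\big(d_j(t+1)-d_j(t)\big)+\varphi_{j-1}-\varphi_j .$$

For j ≥ 1 we have $d_j(t+1)-d_j(t)=k_{j-1}-2k_j$. The carries cancel and 1 remains. For j = 0 we have $k_{D-1}=0$ by (2.1), and we obtain $D(1-2k_0)-(D-1)+2Dk_0=1$. □

**3. The policy improvement step.** In this section we show that an improvement step advances the counter by exactly one, whatever interruptible stopping time is used.

**Theorem 3.1.** Let f be a t-policy of $\mathcal M_D$, $1\le t<2^D$. Let τ be ε-interruptible and

$$1-\beta\le\frac{\varepsilon^2}{140NQ}. \tag{3.1}$$

Then every nearly greedy policy g is a (t+1)-policy.

Hence, started in a 1-policy, the PIA changes the policy at least $2^D-1$ times. This holds for all ways of breaking ties, and also when τ, ε and β are chosen anew in each iteration subject to (3.1).

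The proof rests on the following lemma. It says that a lookahead never profits from visiting a low state, because it might be stopped there. We write J(e) for $J_f(i,a)$ when e is the edge corresponding to (i,a).

**Lemma 3.2.** Under the assumptions of theorem 3.1 there is a number K such that

i) $J(e)\le J(e')-1$ if e and e′ leave the same state, e′ is high and e is not;

ii) $J(e)\ge K+w(e)-1/8$ if e is high;

iii) $J(e)\le K+w(e)+1/8$ if e ends in O.

*Proof.* i) Suppose f leads from x to a cycle with mean reward μ. Along this path the partial sums of r − μ are at most 14QN in absolute value, since complete rounds of the cycle contribute 0. Partial summation gives

$$|v_f(x)-\mu/(1-\beta)|\le14QN .$$

Here μ = t if x is high and μ ≤ t − 1 if x is low.

Consider any history that has not been stopped, and count time from its end. The remaining stopping time σ is ε-interruptible, so $\mathbb E\sigma\le1/\varepsilon$. The remaining part of (1.1), minus t/(1 − β), equals

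$$\mathbb E\Big[\sum_{k<\sigma}\beta^k\big(r(X_k,A_k)-t\big)+\beta^\sigma\Big(v_f(X_\sigma)-\frac t{1-\beta}\Big)\Big]. \tag{3.2}$$

If only high edges are used, which is possible by lemma 2.1 i), then (3.2) is at least −28QN/ε. If the first edge is not high, then with probability at least ε we stop at time 1 in a low state. Using (3.1) and β ≥ 1/2, we find that (3.2) is then at most

$$\frac{28QN}{\varepsilon}-\frac{\beta\varepsilon}{1-\beta}\le-\frac{42QN}{\varepsilon}.$$

This proves i). It also shows that for a high edge e, the supremum J(e) may be taken over strategies that use only high edges. Indeed, any other strategy is improved by changing to high edges at the first moment it would use another edge.

ii) Let y be high and let $y=y_0,y_1,\dots$ be its path under f. The definition of h gives

$$v_f(y)=\frac t{1-\beta}+h(y)-s(y),\qquad s(y)=(1-\beta)\sum_{k\ge1}\beta^{k-1}h(y_k).$$

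We have $|s|\le4Q$. The path reaches $x_0$ within D + 1 steps, so $|s(y)-s(x_0)|\le8Q(D+1)(1-\beta)$. Put

$$K=\frac{\beta t}{1-\beta}-s(x_0),\qquad \delta=8Q(D+2)(1-\beta).$$

Then for all high y

$$|\beta v_f(y)-K-h(y)|\le\delta,\qquad |v_f(y)-K-t-h(y)|\le\delta. \tag{3.3}$$

Moreover $3\delta/\varepsilon<1/8$ by (3.1).

Let e be a high edge with head y. By lemma 1.1 i), using e and then following f yields $r(e)+\beta v_f(y)\ge K+w(e)-\delta$.

iii) After e, a strategy that uses only high edges stays in O. By lemma 2.1 ii) and (3.3), each of its further edges has $\gamma_f\le2\delta$. So lemma 1.1 i) gives $J(e)\le K+w(e)+\delta+2\delta/\varepsilon$. □

*Proof of theorem 3.1.* The words high and low refer to f. By lemma 3.2 i), g uses only high edges. By parts ii) and iii),

(3.4) g does not use an edge e ending in O if the same state has a high edge e′ with $w(e')\ge w(e)+1$.

In particular, by lemma 2.1 i), g uses an escape edge only where there is no other high edge. We go through the states.

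*Layer t and $z_t$.* By lemma 2.1 ii) these states are sent into O, and O is closed under g. Summing the inequality of that lemma around a cycle in O shows that its mean reward is at most t.

*Layer t + 1.* Every high edge from this layer either ends in O or is a forward edge ending on $C_{t+1}$. By lemma 2.1 iii) and (3.4), a (t+1)-active state uses its high forward edge if it has one. All (t+1)-active track states have one, so g contains $C_{t+1}$. A (t+1)-active probe at position j has one exactly when its guess is $d_{j-1}(t+1)$. The other (t+1)-active probes are sent into O.

*Layer t + 2.* Take a state with position j and label (b,b′). It has no high forward edge. If $b\ne d_j(t+1)$, it has no high load edge either, and it escapes to $z_t$. If $b=d_j(t+1)$, it has exactly one high load edge, and g uses it. The head is the (t+1)-active probe at position j with guess b′. So the state is led to $C_{t+1}$ exactly when

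$$(b,b')=\big(d_j(t+1),d_{j-1}(t+1)\big),$$

that is, when it is (t+2)-active. Otherwise it is led into O.

*The states $z_{t+1}$ and $z_{t+2}$.* The first uses its only high entry edge, which ends on $C_{t+1}$. The second escapes to $z_t$.

Thus every path of g ends in O or on $C_{t+1}$, and g satisfies a)–d) with t + 1 in place of t. □

Taking the largest D allowed by (3.1) gives a bound in terms of the discount factor.

**Corollary 3.3.** Let $x=\varepsilon^2/(1-\beta)$ be sufficiently large. There is a deterministic MDP with O(log x) states and edges on which the PIA, from a suitable initial policy, takes $\Omega(x/\log^2x)$ iterations for all ε-interruptible stopping times.

This applies to the geometric lookahead of [1] with mean 1/ε. For ε = 1 it matches, up to logarithmic factors, Scherrer's upper bound $O\big(\frac M{1-\beta}\log\frac1{1-\beta}\big)$ for Howard's PIA [10].

**4. Stopping times with little memory.** Neither the Gauss-Seidel stopping time nor a lookahead of fixed length greater than 1 is interruptible. In this section we remove that assumption in two ways. First we let the MDP depend on the stopping time.

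**Theorem 4.1.** There are absolute constants c, C > 0 with the following property. Let τ be a proper stopping time with memory m on a set S of N ≥ Cm states. Then there are a deterministic MDP on S with at most 21 actions per state, an initial policy and a $\beta_0<1$ such that the PIA takes at least $2^{cN/m}$ iterations for every $\beta\in[\beta_0,1)$. The same bound holds for the limit PIA of every order n ≥ 0.

For the proof we need paths along which τ cannot be sure to continue. Let p be the smallest positive probability in the signal laws of τ.

**Lemma 4.2.** Any L = 3m states can be ordered as $x_1,\dots,x_L$ so that, whatever the signal in $x_1$, the process is stopped along the path $x_1,\dots,x_L$ with probability at least $p^L$.

*Proof.* We first give the pairs (y,i), with y a signal other than "stop" and i a state, distinct ranks ρ(y,i) with the following property. For every j, after the transition (i,j) with signal y, either "stop" has positive probability or some signal y′ with ρ(y′,j) < ρ(y,i) has positive probability.

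Assign the ranks 1, 2, … one at a time, each time to a pair that has this property with respect to the pairs already ranked. Suppose that unranked pairs remain and none qualifies. Then each of them has a next state that keeps the process among the unranked pairs with certainty. This contradicts properness.

Call an ordering of the L states *bad* if there are signals $y_1,\dots,y_L$ with

$$\rho(y_1,x_1)>\dots>\rho(y_L,x_L).$$

An assignment of signals to the L states determines at most one bad ordering, so there are at most $m^L$ of them. Since $L!>(L/e)^L>m^L$, some ordering is not bad.

Follow this ordering from any signal. As long as "stop" has probability 0, some signal of positive probability lowers the rank. This cannot continue up to $x_L$. So some sequence of fewer than L signals, each of probability at least p, ends with "stop". □

*Proof of theorem 4.1.* Take the largest D with (108D + 3)(1 + 63m) ≤ N. For C large enough, D ≥ 2 and D is of order N/m. Replace each edge of $\mathcal M_D$ by a path through L new states of its own, ordered as in lemma 4.2. The first edge of the path carries the old reward and the others carry 0. Unused states of S get a loop with reward 0.

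The new states have one action each, so policies correspond to policies of $\mathcal M_D$, and $\gamma_f=0$ in the new states. By lemma 1.1 i), the numbers $J_f$ in the old states are those of $\mathcal M_D$ with discount factor $\beta^{L+1}$ and stopping time $\lceil\tau/(L+1)\rceil$. Here the signals along one path are regarded as a single signal.

By lemma 4.2 this stopping time is $p^L$-interruptible. So theorem 3.1 applies for all β close enough to 1. By lemma 1.1 ii) it applies to the limit PIA as well. □

Next we fix the MDP and let the stopping time depend on it. Let 0 < η < 1. Form $\mathcal M_{D,\eta}$ from $\mathcal M_D$ by letting every action stay in its state with probability η and follow its edge otherwise. This is the aperiodicity transformation of Schweitzer [11]. Also give each state an *idle* action, which stays with certainty and has reward −14Q.

**Theorem 4.3.** Start the limit PIA of any order n ≥ 0 on $\mathcal M_{D,\eta}$ in a 1-policy. In each iteration let it use an arbitrary set $T\subset S^2$ whose stopping time is almost surely finite under all policies. Then it changes the policy at least $2^D-1$ times. The same holds for the PIA whenever β exceeds a threshold $\beta_0(D,\eta)<1$.

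In particular, no sequence of orderings of the states makes the Gauss-Seidel PIA fast on this MDP.

*Proof.* Because of the idle actions, T contains all pairs (i,i). Let f be a t-policy, $t<2^D$. An idle action has $\gamma_f\le-7Q$ and stops the process at once. So following f is better by at least 7Q whenever idling is considered, and idle actions can be ignored.

Put $\beta'=\beta(1-\eta)/(1-\beta\eta)$ and $v'=(1-\beta\eta)v_f$. For an edge e = (x,y) we have

$$\gamma_f(e)=r(e)+\beta'v'(y)-v'(x).$$

Hence v′ is the β′-discounted value of f in $\mathcal M_D$, and $\gamma_f$ is the same in the two MDPs.

Until τ, a strategy follows a walk $e_0,e_1,\dots$. In lemma 1.1 i) the term $\gamma_f(e_k)$ has weight 0 if one of $e_0,\dots,e_{k-1}$ lies in T. Otherwise it has weight

$$\big(\beta(1-\eta)\big)^k=(\beta')^k(1-\beta\eta)^k .$$

These are the weights in $\mathcal M_D$ with discount factor β′, for the stopping time that stops on T and elsewhere stops with probability βη. So the nearly greedy policies of the two problems coincide.

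The latter stopping time is βη-interruptible, and β′ ↑ 1 as β ↑ 1. The assertions now follow from theorem 3.1 and lemma 1.1 ii). □

**5. A stopping time with memory N.** By theorem 4.1, a polynomial bound for all deterministic MDPs and all β requires memory Ω(N/log N). In this section we show that memory N is enough.

Let N ≥ 2, ε = 1/(8N) and κ = 1 − ε. After each transition an alarm rings with probability ε. After the first alarm, which the strategy observes, exactly N − 1 further transitions are made and the process is stopped. This stopping time $\tau^*$ is proper, has memory N and has mean less than 9N. Without the delay it would be geometric, and theorem 3.1 would apply to it.

**Theorem 5.1.** On every deterministic MDP, for every β ∈ (0,1) and every initial policy, the PIA with $\tau^*$ reaches an optimal policy within $4M(1+2\log_3N)$ iterations. Within the same number of iterations the limit PIA of order ∞ reaches a policy that is n-discount optimal for all n.

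For the proof we measure everything from $v^*$. An edge e = (i,j) has the *cost* $c(e)=v^*(i)-r(e)-\beta v^*(j)\ge0$. Put $\Delta_f=v^*-v_f\ge0$ and

$$\bar\Delta_f(i)=\min\Big\{\sum_{k<l}\beta^kc(e_k)+\beta^l\Delta_f(j)\Big\}, \tag{5.1}$$

where the minimum is over the walks $e_0,\dots,e_{l-1}$ from i with l = N − 1, and j is the end of the walk. Extending a walk along f does not change the expression in braces. So we may equally minimize over all l ≤ N − 1. The norm below is the maximum norm.

**Lemma 5.2.** If g is greedy for f and $\tau^*$, then

i) $\Delta_g\le\bar\Delta_f\le\Delta_f$;

ii) $\|\bar\Delta_g\|\le\frac13\|\bar\Delta_f\|$.

*Proof.* Write $\bar\Delta=\bar\Delta_f$ and λ = βκ. Let $E(i)=v^*(i)-\max_aJ_f(i,a)$. Conditioning on whether the alarm rings after the first transition gives

$$E(i)=\min_{e=(i,j)}\big\{c(e)+\beta\varepsilon\bar\Delta(j)+\lambda E(j)\big\}, \tag{5.2}$$

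and g attains the minimum.

i) The second inequality is the case l = 0 of (5.1). Extending a minimizing walk by one edge of f shows that $\min_{e=(i,j)}\{c(e)+\beta\bar\Delta(j)\}\le\bar\Delta(i)$. The right side of (5.2) is a monotone contraction in E, so $E\le\bar\Delta$. Hence $E(i)\ge c(e)+\beta E(j)$ on the edges e = (i,j) of g. Iterating gives $\Delta_g\le E\le\bar\Delta$.

ii) Fix an optimal policy and one of its cycles. Let i maximize $\bar\Delta$ on this cycle. Put ξ = βε/(1 − λ), so that 1 − ξ = (1 − β)/(1 − λ). The edges of the cycle have cost 0, so (5.2) gives

$$E(i)\le\xi\bar\Delta(i). \tag{5.3}$$

Let $i=i_0,i_1,\dots$ be the path of g, with costs $c_0,c_1,\dots$. Let it visit s distinct states and end in a cycle of length q, so that q ≤ s ≤ N. We claim that for all k ≥ 0

$$\beta^{2N}\bar\Delta(i)\le\sum_{l\le\min(k,s-1)}c_l+\bar\Delta(i_{k+1}). \tag{5.4}$$

To see this, follow g up to its first visit to $i_{k+1}$, and continue along a walk attaining $\bar\Delta(i_{k+1})$. The combined walk has fewer than 2N edges. Erasing its cycles leaves a walk with the same end and at most N − 1 edges. The erased terms are nonnegative, and each remaining term is multiplied by at most $\beta^{-2N}$. Now (5.1) gives (5.4).

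By (5.2), $E(i)=\sum_k\lambda^k\big(c_k+\beta\varepsilon\bar\Delta(i_{k+1})\big)$. Substituting (5.4), we obtain

$$E(i)\ge\xi\beta^{2N}\bar\Delta(i)+(1-\xi)\sum_{k<s}\lambda^kc_k+\sum_{k\ge s}\lambda^kc_k. \tag{5.5}$$

For k < 2N we have $\lambda^k\ge\kappa^{2N}\beta^k$. For k ≥ s the costs have period q. Since $(1-x^q)/(1-x)$ is nondecreasing on (0,1), we also have $(1-\beta^q)/(1-\lambda^q)\ge1-\xi$. Therefore

$$\sum_{k\ge s}\lambda^kc_k=\frac1{1-\lambda^q}\sum_{k=s}^{s+q-1}\lambda^kc_k\ \ge\ \kappa^{2N}(1-\xi)\sum_{k\ge s}\beta^kc_k .$$

As $\Delta_g(i)=\sum_k\beta^kc_k$, the last two terms of (5.5) add up to at least $\kappa^{2N}(1-\xi)\Delta_g(i)$. Comparison with (5.3) yields

$$\Delta_g(i)\le\kappa^{-2N}\frac{\beta\varepsilon}{1-\beta}\,(1-\beta^{2N})\,\bar\Delta(i)\le2N\varepsilon\kappa^{-2N}\bar\Delta(i)\le\tfrac13\|\bar\Delta\|,$$

because 2Nε = 1/4 and $\kappa^{2N}\ge3/4$.

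Every cycle of the optimal policy contains such a state i. From any state, that policy reaches one of them within N − 1 steps at cost 0. So (5.1), applied to g, proves ii). □

*Proof of theorem 5.1.* Let $f_0,f_1,\dots$ be the successive policies. By lemma 5.2 the norms $\|\Delta_{f_t}\|$ do not increase, and

$$\|\Delta_{f_{t+2}}\|\le\|\bar\Delta_{f_{t+1}}\|\le\tfrac13\|\bar\Delta_{f_t}\|\le\tfrac13\|\Delta_{f_t}\|. \tag{5.6}$$

As in Post and Ye [9], we distinguish the edges on the cycles of a policy from its other edges. For a nonoptimal f, let x(f) > 0 be the largest of the numbers c(e)/(1 − β) for the former and c(e) for the latter.

Each edge of f contributes at most x(f) to any $\Delta_f(i)$. The edge attaining x(f) contributes at least x(f)/N in its own starting state, because $1-\beta^q\le N(1-\beta)$ for q ≤ N. So

$$x(f)/N\le\|\Delta_f\|\le Nx(f).$$

There are at most 2M possible values of x(f). By (5.6), each of them occurs for at most $1+2\log_3N$ even values of t and as many odd ones. This proves the first assertion.

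By lemma 1.1 ii), a run of the limit PIA of order ∞ consists of greedy steps for all β near 1. After the stated number of steps its policy is therefore optimal for all these β, and hence n-discount optimal for all n. □

Theorem 5.1 bounds the number of iterations. It does not improve on the O(MN) running time of the direct method of Madani, Thorup and Zwick [6]. We have not closed the factor log N between theorems 4.1 and 5.1. Nor do our results cover a Gauss-Seidel ordering chosen after inspecting a purely deterministic MDP, since theorem 4.3 needs η > 0.

**6. References**

[1] Efroni, Y., Dalal, G., Scherrer, B. and Mannor, S., Beyond the one-step greedy approach in reinforcement learning, Proc. 35th International Conference on Machine Learning, 2018.

[2] Fearnley, J., Exponential lower bounds for policy iteration, Proc. ICALP, 2010; arXiv:1003.3418.

[3] Friedmann, O., An exponential lower bound for the parity game strategy improvement algorithm as we know it, Proc. LICS, 2009.

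[4] Hollanders, R., Delvenne, J.-C. and Jungers, R.M., The complexity of policy iteration is exponential for discounted Markov decision processes, Proc. 51st IEEE Conference on Decision and Control, 2012.

[5] Howard, R.A., Dynamic Programming and Markov Processes, MIT Press, 1960.

[6] Madani, O., Thorup, M. and Zwick, U., Discounted deterministic Markov decision processes and discounted all-pairs shortest paths, ACM Trans. Algorithms 6 (2010).

[7] Miller, B.L. and Veinott, A.F., Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969), 366-370.

[8] Nunen, J.A.E.E. van, Contracting Markov Decision Processes, Mathematical Centre Tracts 71, Amsterdam, 1976.

[9] Post, I. and Ye, Y., The simplex method is strongly polynomial for deterministic Markov decision processes, Math. Oper. Res. 40 (2015), 859-868.

[10] Scherrer, B., Improved and generalized upper bounds on the complexity of policy iteration, Math. Oper. Res. 41 (2016), 758-774.

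[11] Schweitzer, P.J., Iterative solution of the functional equations of undiscounted Markov renewal programming, J. Math. Anal. Appl. 34 (1971), 495-501.

[12] Wal, J. van der, A stopping time-based policy iteration algorithm for average reward Markov decision processes, Memorandum COSOR 78-11, Eindhoven University of Technology, 1978.

[13] Wal, J. van der, A stopping time-based policy iteration algorithm for Markov decision processes with discountfactor tending to 1, Memorandum COSOR 78-24, Eindhoven University of Technology, 1978.

[14] Wessels, J., Stopping times and Markov programming, Transactions of the 7th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. A, 1977, 575-585.

[15] Zhong, H. and Ye, Y., Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147, 2026.

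[16] Strongly polynomial multi-switch policy iteration via cycle gating, arXiv:2612.19503, 2026.
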